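# The Price of Not Knowing the Minimum Error in Online Gradient Training with Dynamic Learning Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that the individual errors of a training problem are convex, that their gradient bounds add up to $C$, and that a minimizer lies within distance $R$ of the initial weights. A learning rate computed from the true minimum error then reaches accuracy $CR/\sqrt N$ in $N$ training cycles. This paper determines the factor that is lost, in the worst case over all dimensions, when the minimum error is unknown, $C$ and $N$ are known, and $R$ is known only up to a ratio $\rho$. We show that: 1) among all deterministic learning-rate rules, used without restarts or projections, the least possible factor is $(1+o(1))\sqrt{2\ln\rho/\ln\ln\rho}$ as $\rho\to\infty$, uniformly in $N\ge\ln\rho$; 2) the same order is attained by a rule that reads only the errors and needs no upper bound on $R$; and 3) for $N\ge\ln^2\rho$, the dynamic learning rate of Zhang, Xu, Huang, and Wang loses the larger order $\sqrt{\ln\rho}$ under the best prescribed choice of its parameters.**

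***Index Terms*— Dynamic learning rate, incremental gradient method, lower bound, online backpropagation (BP), Polyak step size.**

## I. Introduction

Online BP training visits the examples in turn and takes a gradient step after each one. Once the order of the examples is fixed, the learning rate is the only quantity left to design. It is therefore natural to ask how much a good design can achieve.

Deterministic convergence under diminishing learning rates was studied in [2] and [3]. Zhang *et al.* [1] proposed a dynamic rate, proportional to the difference between the current error and an estimate of the minimum error. Their formula descends from the step size of Polyak [4] and the target-level rules of Nedić and Bertsekas [5]. The results of [1] concern convergence under convexity and give no rate. They leave open how well an estimate of the minimum error can stand in for the true value.

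For convex problems, either the minimum error or the distance to a minimizer suffices to tune the learning rate. Several methods dispense with both. Hazan and Kakade [6] rerun the Polyak method while refining a lower bound on the minimum, at a logarithmic overhead. Carmon and Hinder [7] obtain a doubly logarithmic overhead by bisection over runs restarted from the initial point. The methods of [8]–[10] estimate the distance along a single run. If the initial estimate is too small by a ratio $\rho$, the best dependence among these three is the factor $\sqrt{\ln\rho}$ of Mishchenko and Defazio [10].

Less is known about lower bounds. Those of Carmon and Hinder [11] rely on random gradient noise. The noiseless bound of order $\sqrt{\ln\rho}$ in [10] covers methods whose iterates grow at most exponentially, and only for about $\ln\rho$ steps. A lower bound for longer runs is posed there as an open problem. The recent lower bounds in [12] and [13] treat other unknowns, namely the stopping time and the order of smoothness.

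This paper settles the question for methods that control only the learning rate, in the convex setting of [1] and in unrestricted dimension. The main findings are as follows.

1) Every deterministic rule loses a factor $(1-o(1))\sqrt{2\ln\rho/\ln\ln\rho}$ for every budget of at least $\ln\rho$ cycles. This holds even if it sees all past weights, errors, and gradients.
2) The bound is attained, including its constant. Its order is attained using errors alone.
3) The formula of [1] misses this order for every prescribed choice of its parameters, once the budget is at least $\ln^2\rho$.

Section II describes the training procedure and the learning rates. Section III states the results, Section IV proves them, and Section V concludes.

## II. Online Training with Dynamic Learning Rates

Let $E=\sum_{j=0}^{J-1}E_j$, where the individual errors $E_j:\mathbb R^d\to[0,\infty)$ are continuously differentiable. Cycle $m$ of online training is

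$$w_{m,0}=w_m,\qquad w_{m,j+1}=w_{m,j}-\eta_m\nabla E_j(w_{m,j}),\qquad w_{m+1}=w_{m,J}. \tag{1}$$

We adopt the first two hypotheses of [1].

*Assumption 1:* $E(w)\to\infty$ as $\|w\|\to\infty$.

*Assumption 2:* Every $E_j$ is convex, and $\sum_j\sup_w\|\nabla E_j(w)\|\le C$.

Write $E^*$ for the minimum error and $\Omega^*$ for the set of minimizers.

*Remark 1:* The analysis in [1] uses these hypotheses rather than the form of the network, and [1, Remark 2] puts it forward for general sums. This is the appropriate reading. With zero output weights, the network error does not depend on the hidden weights, so Assumption 1 fails for the network itself. Our examples belong to the general class and are not claimed to be sigmoidal networks.

*Definition 1:* A *rule* is given $N$, $J$, $C$, and numbers $r>0$ and $\rho>1$. It chooses each $\eta_m>0$ as a deterministic function of the weights visited so far and of the values and gradients of all $E_j$ at those weights. After $N$ cycles it returns an arbitrary point $\hat w$ computed from the same data. Its *price* is

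$$\mathcal P=\sup\frac{\sqrt N\,\bigl(E(\hat w)-E^*\bigr)}{CR}.$$

The supremum is over all $R\in[r,\rho r]$, all $d$, and all problems satisfying Assumptions 1 and 2 with $\operatorname{dist}(w_0,\Omega^*)\le R$.

This measure follows the price of adaptivity of [11]. If $E^*$ were available, the rate $\eta_m=(E(w_m)-E^*)/C^2$ would have price at most 1 for every $\rho$, by Lemma 4 below. Rescaling weights and errors maps rules to rules and preserves the price, so we may choose $C$ freely in the proofs. Throughout,

$$\Lambda=\frac{2\ln\rho}{\ln\ln\rho}.$$

The dynamic learning rate of [1] is

$$\eta_m=\beta_m\,\frac{E(w_m)-E_m^{\rm rec}+\delta_m}{C^2}. \tag{2}$$

Here $E_0^{\rm rec}=E(w_0)$, and $E_m^{\rm rec}$ for $m\ge1$ is the least error at the weights produced in cycles $0,\dots,m-1$. The sequences $\beta_m$ and $\delta_m$ are prescribed, with

$$0<\inf\beta_m\le\sup\beta_m<2,\qquad \delta_m\to0^+,\qquad \sum_m\delta_m^2=\infty. \tag{3}$$

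We compare (2) with two new rules. Both begin with a *search* made of consecutive trials. Trial $k$ has a radius $b_k$ and starts where the previous trial ended. If $k$ is the last trial begun and $M$ cycles remain after the search, these cycles use the rate $b_k/(C\sqrt M)$. Both rules return the best of $w_0,\dots,w_N$.

*Rule A:* Fix $0<\gamma\le1/49$ and put

$$K_A=\lceil(1+\gamma)\Lambda\rceil,\qquad B_A=\gamma^2\sqrt{K_A},\qquad T=\lfloor(1-\gamma)N/K_A\rfloor,\qquad b_k=rB_A^k .$$

Trial $k\ge1$ consists of $T$ cycles at rate $b_k/(C\sqrt T)$. The search continues if $k<K_A$ and the first and last weights of the trial are more than $(1+\gamma)b_k$ apart. Otherwise it ends.

*Rule B:* Put $b_k=r\sqrt{k!}$. Trial $k\ge1$ uses the rate $\eta=(b_k/C)\sqrt{k/N}$. It *passes*, and the next trial begins, as soon as the set $I$ of its completed cycles satisfies

$$\eta\sum_{m\in I}\Bigl(E(w_m)-\min_{i\in I}E(w_i)\Bigr)\ge b_k^2. \tag{4}$$

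The search ends when a trial $k$ completes $\lfloor N/k\rfloor$ cycles without passing, or when $\lfloor N/2\rfloor$ cycles have been used in total.

## III. Main Results

We state the four theorems here and prove them in Section IV. The first limits every possible redesign of the learning rate.

*Theorem 1:* As $\rho\to\infty$, uniformly in $J\ge1$, in $N\ge\ln\rho$, and in the rule,

$$\mathcal P\ge(1-o(1))\sqrt\Lambda .$$

Moreover, if $\rho$ exceeds an absolute constant, then $\mathcal P\ge\frac17\sqrt{\min\{N,\Lambda\}}$ for every $N\ge1$ and every rule. Both bounds are witnessed by infinitely differentiable errors in dimension at most $2N+3$.

The case $J=1$ is batch gradient descent. Since the returned point is arbitrary, averaging the weights does not help. The next theorem shows that the leading constant is correct.

*Theorem 2:* Fix $0<\gamma\le1/49$. For all sufficiently large $\rho$, all $J$, and all $N\ge\ln\rho$, Rule A has

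$$\mathcal P\le\frac{1+4\gamma}{\sqrt{1-2\gamma}}\sqrt{\lceil(1+\gamma)\Lambda\rceil}.$$

Consequently, as $\rho\to\infty$, uniformly in $J$ and in $N\ge\ln\rho$,

$$\inf_{\text{rules}}\mathcal P=(1+o(1))\sqrt{\frac{2\ln\rho}{\ln\ln\rho}} .$$

Rule A looks at the weights and uses $\rho$. Neither is needed for the optimal order.

*Theorem 3:* Let Assumptions 1 and 2 hold, let $N\ge2$, and let $R\ge\max\{r,\operatorname{dist}(w_0,\Omega^*)\}$. Let $K$ be the least positive integer with $K!>(R/r)^2$. Then Rule B satisfies

$$E(\hat w)-E^*\le60\,CR\sqrt{K/N}.$$

By Stirling's formula, $K\sim\Lambda$ when $R/r=\rho\to\infty$. Also $E(w_0)-E^*\le CR$. Thus, for large $\rho$, the optimal price has order $\sqrt{\min\{N,\Lambda\}}$ for all $N$.

Rule B reads only errors, as (2) does. The last theorem shows that (2) makes less use of them.

*Theorem 4:* Let $\ln\rho\ge2$ and $N\ge\ln^2\rho$.

1) For all prescribed positive sequences $\beta_m,\delta_m$ and any returned point, (2) has $\mathcal P\ge\frac1{100}\sqrt{\ln\rho}$. The same holds for every prescribed sequence of positive learning rates.
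2) For suitable sequences satisfying (3), formula (2) has $\mathcal P\le4\sqrt{\ln\rho}$ when the best visited weight is returned. The same holds for a suitable prescribed sequence of learning rates.

*Remark 2:* In this measure, the error feedback in (2) gains at most a constant factor over the best rate with no feedback. The best feedback gains a factor of order $\sqrt{\ln\ln\rho}$, and no deterministic feedback gains more.

*Remark 3:* Theorem 1 answers the question of [10] for methods of the form (1). It does not cover restarts or dual averaging, and [7] shows that restarts can do better. Theorem 3 does not conflict with the lower bound in [10], because the growth of the weights under Rule B is not restricted to be exponential. Finally, our hard problems depend on $N$, so they do not restrict the asymptotic rate on one fixed problem.

## IV. Proofs of the Main Results

We write $Q_m=\sum_{i<m}\eta_i^2$. The symbols $u_i$ denote standard basis vectors. For a vector $z$, its positive and negative parts are $z^+$ and $z^-$, and $i(z)$ is the first index of a smallest coordinate.

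### A. Proof of Theorem 1

The example is a sum of two functions. The first is the classical maximum of coordinates [14], cut off at an unknown depth. It hides the effect of a larger learning rate for almost $n$ cycles, where $n$ is its dimension. The second keeps the error above a multiple of $\sqrt{Q_m/N}$, so an excessive rate cannot be undone. Like the examples in [15], it uses fresh coordinates to imitate noise.

Three lemmas are needed. The first, a form of the standard resisting-oracle argument [14], lets us work with nonsmooth functions.

Let $F:\mathbb R^d\to[0,\infty)$ be convex, with a chosen subgradient $g(x)$ at each point. Let $\mu>0$ and $q(\xi)=\ln(1+\exp(-\xi))$. The *$\mu$-run* of a rule on $F$ is procedure (1) in $\mathbb R^{d+2}$, started at $(x_0,0,0)$, with the following data. At $w=(x,\xi,\zeta)$, the reported value and gradient of $E_0$ are

$$F(x)+\mu q(\xi)\qquad\text{and}\qquad\bigl(g(x),\mu q'(\xi),0\bigr),$$

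and all other individual errors vanish. In particular, $x_{m+1}=x_m-\eta_mg(x_m)$.

*Lemma 1:* Let $x^*$ minimize $F$, with $\|x_0-x^*\|\le D$. Let $G\ge1$ and $\Delta>2\mu$. Suppose that the $\mu$-run satisfies $\|g(x_m)\|\le G$ and $F(x_m)-F(x^*)\ge\Delta$ for $0\le m\le N$. Then there is an infinitely differentiable problem on $\mathbb R^{d+2}$, satisfying Assumptions 1 and 2 for any $C\ge G+\mu$, on which

$$\operatorname{dist}(w_0,\Omega^*)\le\sqrt{D^2+\Delta^2},\qquad E(\hat w)-E^*\ge\Delta-2\mu .$$

*Proof:* Let $a_m$ be the affine function with the reported value and gradient at $w_m$. The coordinates $\xi_m$ increase strictly and $q$ is strictly convex. Hence $a_i(w_m)<a_m(w_m)$ for $i\ne m$.

Let $\hat\zeta$ be the last coordinate of the point returned by the $\mu$-run, and choose $\sigma=\pm1$ with $\sigma\hat\zeta\ge0$. Put $F^*=F(x^*)$ and $w^*=(x^*,0,-\sigma\Delta)$. Take a closed ball $\mathcal B$ whose interior contains $w^*,w_0,\dots,w_N$, and define

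$$\Phi(w)=\max\Bigl\{\max_{m\le N}a_m(w),\ \ F^*+\Delta-\mu+\sigma\zeta,\ \ F^*+\mu+\operatorname{dist}(w,\mathcal B)\Bigr\}.$$

This function is convex, coercive, and $(G+\mu)$-Lipschitz. It equals $a_m$ near $w_m$. It equals its minimum $F^*+\mu$ near $w^*$, because $a_m(w^*)\le F^*+\mu\ln2$.

Let $E_0$ be the convolution of $\Phi$ with an even smooth probability density of small support, and let the other individual errors vanish. Then $E_0=\Phi$ near $w^*$ and near each $w_m$, so the rule reproduces the $\mu$-run. Jensen's inequality gives $E_0\ge\Phi$. Therefore $w^*\in\Omega^*$, $E^*=F^*+\mu$, and $E(\hat w)\ge F^*+\Delta-\mu$. ∎

From now on, $\lambda=1/(6\sqrt N)$. Put $\nu(z)=z^+/\|z^+\|$, with $\nu(z)=0$ if $z^+=0$. This is a subgradient of the convex function $\|z^+\|$. Whenever $\min_iz_i\le0$, the vector $-u_{i(z)}$ is a subgradient of $\|z^-\|_\infty$ and is orthogonal to $\nu(z)$.

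*Lemma 2:* Let $z_0=0\in\mathbb R^{N+1}$ and

$$z_{m+1}=z_m-\eta_m\bigl(\theta_m\lambda\nu(z_m)-u_{i(z_m)}\bigr),$$

with arbitrary $\eta_m>0$ and $\theta_m\in\{0,1\}$. For $m\le N$, the vector $z_m$ has a nonpositive coordinate, and $\|z_m^+\|\ge\frac12\sqrt{Q_m}$.

*Proof:* Each step raises only one coordinate. So for $m\le N$ the smallest coordinate of $z_m$ is some $-c_m\le0$. With $Z_m=\|z_m^+\|$, the recursion gives

$$Z_{m+1}^2=\bigl((Z_m-\theta_m\lambda\eta_m)^+\bigr)^2+\bigl((\eta_m-c_m)^+\bigr)^2 .$$

Hence $Z_m^2\le Q_m$. In step $i$, a coordinate can decrease only from a positive value, and by at most $\lambda\eta_i$. Thus $c_m\le\lambda\sqrt{Q_m}$. Since $((a-b)^+)^2\ge a^2-2ab$ for $a,b\ge0$,

$$Z_{m+1}^2\ge Z_m^2+\eta_m^2-4\lambda\eta_m\sqrt{Q_m}.$$

Summing, and using $\sum_{i<m}\eta_i\le\sqrt{NQ_m}$, we get $Z_m^2\ge(1-4\lambda\sqrt N)Q_m=Q_m/3$. ∎

*Lemma 3:* Let $0<\gamma\le1/4$, let $n$ be an integer with $1\le n\le N$, and put

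$$B=13\gamma^{-4}\sqrt{N/n},\qquad L=\lfloor\ln\rho/\ln B\rfloor .$$

If $L>N/((1-\gamma)n)$, then every rule has

$$\mathcal P\ge\frac{1-2\gamma}{1+\gamma}\sqrt{\frac N{n+1}} .$$

*Proof:* Take $C=1+\gamma$. For $k=0,\dots,L$ put $\varepsilon_k=rB^k/\sqrt{n+1}$. For $x=(y,z)\in\mathbb R^n\times\mathbb R^{N+1}$, define

$$F_k(y,z)=\varepsilon_L-\min\{\varepsilon_k,H(y)\}+\gamma h(z),$$

$$H(y)=\min_iy_i,\qquad h(z)=\lambda\|z^+\|+\|z^-\|_\infty .$$

Each $F_k$ is convex and nonnegative. It has a minimizer at distance $\varepsilon_k\sqrt n$ from $x_0=0$, and

$$F_k-\min F_k=(\varepsilon_k-H(y))^++\gamma h(z). \tag{5}$$

As the $y$-part of the subgradient, choose $-u_{i(y)}$ if $H(y)<\varepsilon_k$, and $0$ otherwise. As the $z$-part, choose $\gamma(\lambda\nu(z)-u_{i(z)})$ wherever $\min_i z_i\le 0$. By Lemma 2, no other $z$ is visited. These subgradients have norm at most $G=\sqrt{1+2\gamma^2}$.

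Consider the $\mu$-runs on $F_0,\dots,F_L$ with the common value $\mu=\frac\gamma2\min\{1,\varepsilon_0\}$. Note that $G+\mu\le C$. Lemma 2, applied with the steps $\gamma\eta_m$, shows that in each run

$$\gamma h(z_m)\ge\frac{\gamma^2}{12}\sqrt{Q_m/N},\qquad m\le N. \tag{6}$$

Call $k$ *solved* if $F_k(x_m)-\min F_k<(1-\gamma)\varepsilon_k$ for some $m\le N$ in the run on $F_k$. For such $k$, let $\tau_k$ be the first time at which $H(y_m)\ge\gamma\varepsilon_k$. By (5), the error can fall below $(1-\gamma)\varepsilon_k$ only at a time $m\ge\tau_k$ with $\gamma h(z_m)<\varepsilon_k$. Thus (6) gives

$$1\le\tau_k\le N,\qquad \sqrt{Q_{\tau_k}}<12\gamma^{-2}\varepsilon_k\sqrt N. \tag{7}$$

We claim that solved indices $k<l$ satisfy

$$\tau_l>\tau_k+(1-\gamma)n. \tag{8}$$

The functions $F_k$ and $F_l$ report the same data wherever $H(y)<\varepsilon_k$. Hence the two runs have the same weights up to and including time $\tau_k$.

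Put $s=\sqrt{Q_{\tau_k}/(\gamma n)}$. Fewer than $\gamma n$ of the rates used before $\tau_k$ exceed $s$. A coordinate of $y$ is raised only when it is smallest, and before $\tau_k$ the smallest coordinate is below $\gamma\varepsilon_k$. Looking at the last increase of each coordinate, we find that at time $\tau_k$ more than $(1-\gamma)n$ coordinates are at most $\gamma\varepsilon_k+s$. By (7),

$$\gamma\varepsilon_k+s<13\gamma^{-3}\sqrt{N/n}\;\varepsilon_k=\gamma B\varepsilon_k\le\gamma\varepsilon_l .$$

Each of these coordinates must be raised again before $H(y)$ reaches $\gamma\varepsilon_l$. A cycle raises at most one coordinate of $y$ and lowers none. This proves (8).

By (7) and (8), at most $1+N/((1-\gamma)n)<L+1$ indices are solved. Choose an unsolved $k$ and apply Lemma 1 with $\Delta=(1-\gamma)\varepsilon_k$. We obtain a problem with

$$\operatorname{dist}(w_0,\Omega^*)\le R:=\varepsilon_k\sqrt{n+1}\in[r,\rho r],\qquad E(\hat w)-E^*\ge(1-2\gamma)\varepsilon_k .$$

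The bound on $\mathcal P$ follows. ∎

*Proof of Theorem 1:* Fix $\gamma\in(0,1/4]$. For large $\rho$ and any $n$ with $1\le N/n\le\Lambda$, we have $\ln B\le\frac12\ln\ln\rho+\ln(13\gamma^{-4})$. Hence, uniformly in such $n$ and $N$,

$$L\ge(1-o(1))\Lambda. \tag{9}$$

Take $n=\lceil N/((1-2\gamma)\Lambda)\rceil$. Then $N/((1-\gamma)n)\le\frac{1-2\gamma}{1-\gamma}\Lambda$, so Lemma 3 applies for large $\rho$. If $N\ge\ln\rho$, then $N/\Lambda\ge\frac12\ln\ln\rho\to\infty$. Therefore

$$\mathcal P\ge(1-o(1))\frac{(1-2\gamma)^{3/2}}{1+\gamma}\sqrt\Lambda .$$

Since $\gamma$ is arbitrary, the first assertion follows.

For the second, take $\gamma=1/4$ and $n=\lceil4N/\Lambda\rceil$. Then $N/((1-\gamma)n)\le\Lambda/3<L$ for large $\rho$, and $N/(n+1)\ge\frac16\min\{N,\Lambda\}$. Lemma 3 gives the constant $0.4/\sqrt6>1/7$. In both cases the dimension is $n+N+3\le2N+3$. ∎

*Remark 4:* The functions $F_k$ do not depend on the rule, and the count of solved indices also applies to runs on the $F_k$ themselves. With the last choice of $\gamma$ and $n$, each deterministic rule solves at most half of them for large $\rho$. A randomized rule therefore leaves some fixed $F_k$ unsolved with probability at least $1/2$. So the order $\sqrt{\min\{N,\Lambda\}}$ persists for the best visited weight of a randomized rule, if nonsmooth convex Lipschitz errors with a minimizer are admitted.

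### B. Proof of Theorem 2

All upper bounds rest on the following known inequality, which also appears as [1, Lemma 1].

*Lemma 4 ([5, Lemma 2.1]):* Under Assumption 2, for arbitrary positive learning rates and every $v\in\mathbb R^d$, procedure (1) satisfies

$$\|w_{m+1}-v\|^2\le\|w_m-v\|^2-2\eta_m\bigl(E(w_m)-E(v)\bigr)+C^2\eta_m^2 .$$

In this subsection and the next, take $C=1$. Fix $w^*\in\Omega^*$ with $\|w_0-w^*\|\le R$, and put $\Delta=\min_{m\le N}E(w_m)-E^*$. For $s<t\le N$, Lemma 4 yields

$$0\le2\Delta\sum_{m=s}^{t-1}\eta_m\le\|w_s-w^*\|^2-\|w_t-w^*\|^2+\sum_{m=s}^{t-1}\eta_m^2. \tag{10}$$

*Proof of Theorem 2:* Write $K=K_A$ and $B=B_A$. We have $K\ln B\sim(1+\gamma)\ln\rho$, and $N/K\to\infty$ uniformly in $N\ge\ln\rho$. So for large $\rho$,

$$B\ge8/\gamma,\qquad B^K\ge\rho,\qquad T\ge(1-2\gamma)N/K .$$

Let $D_j$ and $D_{j+1}$ be the distances to $w^*$ before and after trial $j$. Let $s_j$ be the distance between its first and last weights. By (10), $D_{j+1}^2\le D_j^2+b_j^2$, and therefore

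$$D_j^2\le R^2+2b_{j-1}^2. \tag{11}$$

If the search continues after trial $j$, then $(1+\gamma)b_j<s_j\le2D_j+b_j$. With (11), this gives

$$\gamma b_j<2R+4b_j/B\le2R+\gamma b_j/2,$$

so $b_j<4R/\gamma$. Since also $b_0=r\le R$, the last trial $k$ satisfies $b_k\le4BR/\gamma$.

*Case 1:* $b_k\ge\gamma R$. Apply (10) and (11) to the final $M\ge\gamma N$ cycles:

$$\Delta\le\frac{R^2+3b_k^2}{2b_k\sqrt M}\le\frac{7BR}{\gamma\sqrt{\gamma N}}=7\sqrt\gamma\,R\sqrt{\frac KN}\le R\sqrt{\frac KN}.$$

*Case 2:* $b_k<\gamma R$. Then $k<K$, because $b_K\ge\rho r\ge R$. So the search ended with $s_k\le(1+\gamma)b_k$. We have $D_k^2-D_{k+1}^2\le2D_ks_k$, and $D_k\le(1+2\gamma)R$ by (11). Applying (10) to trial $k$ gives

$$\Delta\le\frac{(1+\gamma)D_k+b_k/2}{\sqrt T}\le\frac{(1+4\gamma)R}{\sqrt T}\le\frac{1+4\gamma}{\sqrt{1-2\gamma}}\,R\sqrt{\frac KN}.$$

The two cases prove the bound for Rule A. Letting $\gamma\to0$ and using Theorem 1 gives the asymptotic formula. ∎

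### C. Proof of Theorem 3

The squared learning rates of trial $j$ add up to at most $b_j^2$. If the trial passes, then (4) and Lemma 4 show that it lowers $\|w-w^*\|^2$ by at least $2b_j^2-b_j^2=b_j^2$. Hence every trial starts within distance $R$ of $w^*$, and every passed trial has $b_j\le R$.

Let $k$ be the last trial begun. Then $b_{k-1}\le R$, where $b_0=r$. It follows that

$$k\le K,\qquad b_k\le\sqrt K\,R,\qquad \|w_m-w^*\|^2\le R^2+b_k^2\ \text{ throughout the search}. \tag{12}$$

*Case 1:* $b_k\ge R$. Applying (10) to the final $M\ge N/2$ cycles gives

$$\Delta\le\frac{R^2+2b_k^2}{2b_k\sqrt M}\le3R\sqrt{K/N}.$$

*Case 2:* $b_k<R$. Put $\kappa=\Delta/(2R)\le1/2$. Suppose, contrary to the theorem, that $\kappa>30\sqrt{K/N}$. In particular, $N>3600K$.

Fix $j\le k$, let $\eta=b_j\sqrt{j/N}$ be the rate of trial $j$, and put

$$t_j=\bigl\lceil2\sqrt{N/j}\,/\kappa\bigr\rceil,\qquad \chi=\kappa^2\eta t_j/2 .$$

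Then $t_j\le\frac52\sqrt{N/j}\,/\kappa$ and $\kappa^2t_j\ge4$. Consequently,

$$2\eta\le\chi\le\tfrac54\kappa b_j\le\Delta .$$

We show that trial $j$ cannot complete $2t_j$ cycles without passing. Suppose it completes that many. Among its first $t_j$ cycles, let $a$ be one with the least error $E(w_a)$, and put

$$v=w_a+\frac{\chi}{E(w_a)-E^*}(w^*-w_a).$$

Convexity gives $E(v)\le E(w_a)-\chi$, and (12) gives $\|v-w_a\|\le\chi/\kappa$. If $E(w_m)>E(w_a)-\chi/2$ held for all $a\le m<a+t_j$, then Lemma 4 would imply

$$0<\chi^2/\kappa^2-t_j\eta\chi+t_j\eta^2=t_j\eta(\eta-\chi/2)\le0 .$$

So one of the first $2t_j$ errors of the trial is at most $E(w_a)-\chi/2$. Each of the first $t_j$ terms of the sum in (4) is then at least $\chi/2$. The left side of (4) is at least $\kappa^2\eta^2t_j^2/4\ge b_j^2$, and the trial passes.

The search thus lasts at most

$$\sum_{j\le k}2t_j\le10\sqrt{NK}/\kappa<N/3<\lfloor N/2\rfloor$$

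cycles. Also $2t_k\le N/k$, so trial $k$ cannot reach its limit without passing. Neither stopping condition can have ended the search, which is a contradiction. Hence $\Delta\le60R\sqrt{K/N}$. ∎

### D. Proof of Theorem 4

As long as the errors decrease, $E_m^{\rm rec}=E(w_m)$, and (2) reduces to the prescribed rate $\alpha_m=\beta_m\delta_m/C^2$. We first find a distance for which a prescribed sequence is badly scaled. We then build an example at that distance, on which the errors decrease until Lemma 2 takes effect. Put $U_m=\sum_{i<m}\alpha_i^2$.

*Lemma 5:* For any positive $\alpha_0,\dots,\alpha_{N-1}$, there is a $D\in\mathcal I=[r/2,\rho r/2]$ with

$$\sum_{m<N}\frac{\alpha_m}{D^2+U_{m+1}}\le\frac\pi D\sqrt{\frac N{2\ln\rho}} .$$

*Proof:* The function $\phi(U)=\int_{\mathcal I}(D^2+U)^{-1}dD$ is decreasing, and

$$\int_0^\infty\phi(U)^2\,dU=\iint_{\mathcal I^2}\frac{2\ln(D/D')}{D^2-D'^2}\,dD\,dD'\le\ln\rho\int_0^\infty\frac{2\ln s}{s^2-1}\,ds=\frac{\pi^2}2\ln\rho .$$

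Since $\alpha_m^2=U_{m+1}-U_m$, the Cauchy–Schwarz inequality gives

$$\sum_{m<N}\alpha_m\phi(U_{m+1})\le\pi\sqrt{N\ln\rho/2}.$$

This is the asserted inequality integrated over $D\in\mathcal I$, so the inequality holds for some $D$. ∎

*Proof of Theorem 4:* 1) Take $C=2$. Let $\alpha_m$ be $\beta_m\delta_m/C^2$, or the prescribed learning rate. Choose $D$ by Lemma 5, and put

$$\varepsilon=\frac D{12}\sqrt{\frac{\ln\rho}N},\qquad \tau=\max\{m\le N:\lambda\sqrt{U_m}<\varepsilon\}.$$

In $\mathbb R^{\tau+2}$, with basis $u_0,\dots,u_{\tau+1}$, set $f_0=2\varepsilon$ and $p_0=(D/f_0)u_0$. For $m<\tau$, define

$$f_{m+1}=f_m-\frac{\alpha_m}{\|p_m\|^2},\qquad p_{m+1}=p_m+\frac{\alpha_m}{f_{m+1}}u_{m+1}.$$

We check by induction that $\varepsilon<f_m\le2\varepsilon$ for $m\le\tau$. While this holds, $\|p_m\|^2\ge(D^2+U_m)/(4\varepsilon^2)$. Also $\alpha_m<6\varepsilon\sqrt N$ for $m<\tau$. The differences $(D^2+U_m)^{-1}-(D^2+U_{m+1})^{-1}$ add up to at most $D^{-2}$. By Lemma 5, the total decrease of $f_m$ is therefore at most

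$$4\varepsilon^2\sum_{m<\tau}\frac{\alpha_m}{D^2+U_m}\le4\varepsilon^2\left(\frac\pi D\sqrt{\frac N{2\ln\rho}}+\frac{6\varepsilon\sqrt N}{D^2}\right)=\varepsilon\left(\frac\pi{3\sqrt2}+\frac{\ln\rho}{6\sqrt N}\right)<\varepsilon .$$

This closes the induction.

For $m\le\tau$, put $\bar y_m=f_mp_m$ and $g_m=p_m/\|p_m\|^2-u_{m+1}$. Then $\bar y_{m+1}=\bar y_m-\alpha_mg_m$ for $m<\tau$. For $t,m\le\tau$,

$$\langle g_t,\bar y_m\rangle=\begin{cases}f_m\|p_m\|^2/\|p_t\|^2,&t\ge m,\\ f_m(1-\alpha_t/f_{t+1}),&t<m.\end{cases} \tag{13}$$

Thus $\max_t\langle g_t,\bar y_m\rangle=f_m$, and only $t=m$ attains the maximum.

On $\mathbb R^{\tau+2}\times\mathbb R^{N+1}$, define

$$F(y,z)=\max\Bigl\{\max_{t\le\tau}\langle g_t,y\rangle,\ \lambda\|z^+\|\Bigr\}+\|z^-\|_\infty .$$

This function is convex and nonnegative. It vanishes at the origin, which is at distance $D$ from $x_0=(\bar y_0,0)$.

Wherever $\min_iz_i\le0$, choose the subgradient $(g_t,-u_{i(z)})$ if some $\langle g_t,y\rangle$ attains the outer maximum. Otherwise choose $(0,\lambda\nu(z)-u_{i(z)})$. Lemma 2 then applies to $z_m$. Since $\|p_t\|\ge\|p_0\|\ge6$, these subgradients have norm at most $G=3/2$.

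Consider the $\mu$-run with $\mu=\min\{\varepsilon/100,1/2\}$. We claim that, for $m\le\tau$,

$$y_m=\bar y_m,\qquad z_m\ge0,\qquad \|z_m\|^2=U_m .$$

Suppose this holds up to time $m$. Then (13) and $\lambda\sqrt{U_m}<\varepsilon<f_m$ show that $F(x_m)=f_m$ and that $g_m$ is selected. The reported errors $f_i+\mu q(\xi_i)$, $i\le m$, are decreasing, so $\eta_m=\alpha_m$. The step raises a zero coordinate of $z_m$ to $\alpha_m$. If $m<\tau$, it also moves $\bar y_m$ to $\bar y_{m+1}$. This proves the claim.

Hence $F(x_m)>\varepsilon$ for $m\le\tau$. If $\tau<m\le N$, then $Q_m\ge U_{\tau+1}$, and Lemma 2 gives

$$F(x_m)\ge\tfrac12\lambda\sqrt{U_{\tau+1}}\ge\varepsilon/2,$$

whatever rates are used after cycle $\tau$.

Lemma 1 with $\Delta=\varepsilon/2$ now gives a problem with $\operatorname{dist}(w_0,\Omega^*)\le R:=2D\in[r,\rho r]$ and $E(\hat w)-E^*\ge0.48\,\varepsilon$. Therefore

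$$\mathcal P\ge\frac{0.48\,\varepsilon\sqrt N}{4D}=\frac{\sqrt{\ln\rho}}{100}.$$

2) Take $C=1$ and $\beta_m=1$. Let $\Delta$ be the excess error of the best visited weight. Write $a=E(w_m)-E_m^{\rm rec}\ge0$ and $b=E_m^{\rm rec}-E^*\ge\Delta$. By Lemma 4, cycle $m$ lowers $\|w-w^*\|^2$ by at least

$$(a+\delta_m)(a+2b-\delta_m)\ge2\Delta\delta_m-\delta_m^2 .$$

The lower bound $2\Delta\delta_m-\delta_m^2$ also holds for the prescribed rate $\eta_m=\delta_m$. In either case,

$$\Delta\le\frac{R^2+\sum_{m<t}\delta_m^2}{2\sum_{m<t}\delta_m},\qquad 1\le t\le N. \tag{14}$$

Put $K=\lceil\log_2\rho\rceil\le2\ln\rho\le N$ and $T=\lfloor N/K\rfloor\ge N/(2K)$. For $k=1,\dots,K$, use $\delta_m=2^kr/\sqrt T$ on the $k$th block of $T$ cycles. Afterward use $\delta_m=1/\sqrt m$, so that (3) holds.

Choose $k$ with $R\le2^kr\le2R$, and take $t=kT$ in (14). This gives

$$\Delta\le\frac{R^2+\frac43(2^kr)^2}{2\cdot2^kr\sqrt T}\le\frac{2R}{\sqrt T}\le4R\sqrt{\frac{\ln\rho}N}.$$

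The proof is complete. ∎

## V. Conclusion

For convex errors with bounded gradients in unrestricted dimension, no deterministic learning rate fully replaces knowledge of the minimum error. When the initial distance is uncertain by a ratio $\rho$ and $N\ge\ln\rho$, the least possible loss is asymptotic to $\sqrt{2\ln\rho/\ln\ln\rho}$. Error values alone suffice for this order, whereas for $N\ge\ln^2\rho$ the best tuning of the formula in [1] has order $\sqrt{\ln\rho}$. We have not determined the leading constant for rules that read only errors or for randomized rules. The price in a fixed dimension, or under a prescribed Lipschitz bound on the gradients, is also left open.
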